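# Graph Minors and the Axiomatization of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns relational conditional independence between disjoint finite sets of secrets, also called embedded multivalued dependency. In 2013, Naumov and Nicholls axiomatized its propositional theory by a schema whose instances are indexed by labeled graphs, called diagrams. We ask what remains of their system if the diagrams must come from a given minor-closed class. The main result is that the restricted logic is axiomatizable by Horn rules with a bounded number of premises if and only if the class omits a fan, is decidable if and only if the class omits a planar graph, and is complete if and only if the class omits no graph. In particular, the logic of planar diagrams is both undecidable and incomplete. We also show that diagrams of maximum degree five suffice for completeness, while those of maximum degree four do not.

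## 1. INTRODUCTION

Suppose that each run of a protocol assigns values to several variables, called *secrets*. We write $A\parallel_C B$ if any two runs that agree on $C$ can be combined into a run that agrees with the first on $A\cup C$ and with the second on $B\cup C$. To prove a principle such as

$$A\parallel_C B\wedge A\parallel_{B,C}D\to A\parallel_C B,D,$$

one starts with two runs $r^+$ and $r^-$, combines them into a run $r$ by the first assumption, and then combines $r$ with $r^-$ by the second. Joining each intermediate run to the two runs it came from, and $r^+$ to $r^-$, gives a graph. Here the graph is a triangle.

Naumov and Nicholls [10] call such graphs *diagrams*. They turned every diagram into a family of axioms and proved the resulting system complete. Their examples use small planar diagrams, but their schema admits all diagrams. Which ones are actually needed? For instance, can every property of conditional independence be derived from diagrams drawn without crossings?

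For a class $\mathcal C$ of graphs, let $L(\mathcal C)$ be their system with the diagrams restricted to $\mathcal C$ (and with the trivial axiom $\varnothing\parallel_C B$ added; see Section 4). A *fan* is a path together with one more vertex adjacent to all of its vertices. The main result of this paper is that, for every minor-closed class $\mathcal C$,

1. $L(\mathcal C)$ is axiomatizable by Horn rules with a bounded number of premises if and only if $\mathcal C$ omits some fan (Theorem 2);
2. $L(\mathcal C)$ is decidable if and only if $\mathcal C$ omits some planar graph (Theorem 3);
3. $L(\mathcal C)$ is incomplete if and only if $\mathcal C$ omits some graph (Theorems 1 and 4).

We also show that each increase in the permitted treewidth gives a strictly stronger logic. In contrast, diagrams of maximum degree five already give the whole theory (Theorem 5).

The closest earlier results concern the whole theory. Parker and Parsaye-Ghomi [11] and Sagiv and Walecka [14] proved that it has no finite system of Horn rules. Theorem 4 shows that no such system suffices even on top of all diagrams that exclude a fixed minor. Herrmann [5, 6] proved undecidability, for arbitrary and for finite protocols. Theorem 3 extends this to every set of formulas that contains the planar logic and is true in finite protocols, and its proof does not use his result. Hannula and Kontinen [4] obtained a finite system of a different kind by adding inclusion atoms and rules that introduce new variables. Graph-based proofs also occur in Haiman's work on linear lattices [3]. Lyon and Rudolph [8] use derivation graphs to characterize decidable sets of existential rules. They restrict the assumptions, whereas we restrict the proofs. We have not found the latter question in the literature on conditional independence.

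## 2. SYNTAX AND SEMANTICS

We use the language of [10] over a countably infinite alphabet of secrets. All sets of secrets are finite, and a comma denotes union.

DEFINITION 1. *A statement is an expression $A\parallel_C B$ with pairwise disjoint sets of secrets $A,B,C$. Sets $A$ and $B$ are its sides and $C$ is its condition. Formulas are Boolean combinations of statements. A rule is a formula $\wedge\Sigma\to\tau$, where $\tau$ is a statement and $\Sigma$ is a finite set of statements, called premises.*

DEFINITION 2. *A protocol is a set of functions on secrets, called runs. It satisfies $A\parallel_C B$ if, whenever runs $r_1,r_2$ agree on $C$, some run agrees with $r_1$ on $A,C$ and with $r_2$ on $B,C$. A formula is valid if every protocol satisfies it. A protocol is finite if it has finitely many runs.*

## 3. DIAGRAMS AND CERTIFICATES

It will be convenient to view diagrams as circuits.

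DEFINITION 3. *A circuit is a finite sequence of vertices. The first two, $v^+$ and $v^-$, are sources and are joined by an undirected base edge. Every other vertex is a gate and has two incoming edges from earlier vertices, its parents. A circuit is proper if every gate has two different parents. One vertex may be designated as the output.*

The *graph* of a circuit is obtained by forgetting directions. If the output of $\Gamma$ is its last gate, then $\Gamma^-$ denotes the graph of $\Gamma$ with the output deleted.

When edges are labeled with sets of secrets, $x\sim_s y$ means that $x$ and $y$ are joined by a path, of any length and ignoring directions, all of whose labels contain $s$. We write $x\sim_S y$ if $x\sim_s y$ for each $s\in S$.

DEFINITION 4. *A labeled circuit over $Q$ has label $Q$ on its base edge and a statement at every gate. If a gate has parents $(u,v)$ and statement $A\parallel_C B$, then its incoming edges have labels $A\cup C$ and $B\cup C$ respectively, and $u\sim_C v$ must hold in the part of the circuit that precedes the gate. A diagram $\Delta$ is a proper labeled circuit, and $[\Delta]$ is the set of its statements.*

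The next lemma is a form of [10, Lemma 5].

LEMMA 1. *Suppose that $x\sim_s y$ in a labeled circuit.*

1. *Some path witnessing this uses only $x$, $y$, their ancestors, and the sources.*
2. *If $x$ is a gate and $y$ is earlier than $x$, then $s$ occurs in the statement of $x$.*

PROOF. Define the origin $o(x)$ as follows. If $s$ labels an edge entering gate $x$, let $o(x)$ be the origin of the tail of the first such edge. If $s\in Q$, let $o(v^-)=v^+$. In all other cases let $o(x)=x$.

By induction along the circuit, the ends of every edge labeled with $s$ have the same origin. Indeed, if $s$ labels both edges entering a gate, then $s$ is in its condition, so the parents are joined by earlier edges labeled with $s$. Thus $x\sim_s y$ implies $o(x)=o(y)$, and both claims follow. □

DEFINITION 5. *A certificate for $P\parallel_Q R$ from $\Sigma$ is a labeled circuit over $Q$, with all statements in $\Sigma$, whose output $z$ satisfies $z\sim_{P,Q}v^+$ and $z\sim_{R,Q}v^-$.*

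By Lemma 1, the vertices after an output gate can be discarded, and the output can be a source only if $P$ or $R$ is empty.

## 4. AXIOMS

Let $t=(A_1,A_2,A_3;B_1,B_2,B_3;C_1,C_2,C_3;D)$ be a tuple of disjoint sets of secrets. As in [10], a diagram over $C_1\cup C_2\cup C_3$ *renders* $t$ if it has vertices $w_1\sim_D w_2$ such that, for $i=1,2$,

$$w_i\sim_{A_i,A_3,C_i,C_3}v^+\quad\text{and}\quad w_i\sim_{B_i,B_3,C_i,C_3}v^-.$$

DEFINITION 6. *For a class $\mathcal C$ of graphs, $L(\mathcal C)$ is the set of propositional consequences of the following axioms:*

1. *Empty Set:* $\varnothing\parallel_C B$,
2. *Symmetry:* $A\parallel_C B\to B\parallel_C A$,
3. *Monotonicity:* $A\parallel_C B,D\to A\parallel_C B$,
4. *Diagram:*
$$\wedge[\Delta]\wedge\big(A_1,B_1,C_1\parallel_{A_3,B_3,C_3,D}A_2,B_2,C_2\big)\to A_1,A_2,A_3\parallel_{C_1,C_2,C_3}B_1,B_2,B_3,$$
*whenever $\Delta$ renders $t$ and the graph of $\Delta$ belongs to $\mathcal C$.*

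THEOREM 1 (Naumov and Nicholls [10]). *If $\mathcal C$ is the class of all graphs, then $L(\mathcal C)$ is the set of valid formulas.*

The Empty Set axiom is not listed in [10]. It is needed, since the other axioms remain true if all statements are declared false. It covers the case in the proof of [10, Lemma 7] where the vertex $w$ is a source.

The second part of the next lemma is the argument of that same proof.

LEMMA 2.

1. *The conclusion of a Diagram axiom for $\Delta$ has a proper certificate from the premises of that axiom. The certificate is either $\Delta$, or $\Delta$ with one new gate as the output.*
2. *If $\Gamma$ is a proper certificate for $\tau$ from $\Sigma$, its output is its last gate, and $\Gamma^-\in\mathcal C$, then $\wedge\Sigma\to\tau$ belongs to $L(\mathcal C)$.*

PROOF. For the first claim, if $w_1=w_2$, take this vertex as the output. Otherwise, add an output with parents $(w_1,w_2)$ and with the last premise of the axiom as its statement.

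For the second claim, let $\tau$ be $P\parallel_Q R$, and let the output have parents $(w_1,w_2)$ and statement $A\parallel_C B$. By Lemma 1, $P\cup Q\cup R\subseteq A\cup B\cup C$. Let $A_1,A_2,A_3$ be the intersections of $P$ with $A,B,C$. Define the sets $B_i$ from $R$ and the sets $C_i$ from $Q$ in the same way, and let $D=C\setminus(P\cup Q\cup R)$. By Lemma 1 again, $\Gamma$ without its output renders this tuple. The last premise of the corresponding axiom follows from $A\parallel_C B$ by Symmetry and Monotonicity. □

All axioms are rules. Thus, to show that $\wedge\Sigma\to\tau$ does not follow from some of them, it is enough to find a set of statements that contains $\Sigma$, omits $\tau$, and is closed under those rules.

## 5. FINITE AXIOMATIZABILITY

We call $L(\mathcal C)$ *finitely axiomatizable* if, for some $k$, it follows propositionally from those of its rules that have at most $k$ premises. Let $F_k$ be the fan whose path has $k$ vertices.

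THEOREM 2. *For a minor-closed class $\mathcal C$, the logic $L(\mathcal C)$ is finitely axiomatizable if and only if $\mathcal C$ omits some fan.*

LEMMA 3. *If $k\ge2$ and a diagram has no $F_k$ minor, then its directed paths have at most $k^{2k}$ vertices.*

PROOF. Let $x_0,\dots,x_N$ be a longest directed path. It starts at a source. Call the other source $x_{-1}$.

For $1\le i\le N$, walk backward from $x_i$, never stepping on $x_{i-1}$, until another vertex $x_j$ is met. This is possible because every gate has two different parents. We obtain a directed path $J_i$ from $x_j$ to $x_i$ with $-1\le j\le i-2$. Put $\phi(i)=j+1$. The map $\phi$ makes $\{0,\dots,N\}$ a tree with root $0$.

Suppose that $k$ numbers $i$ have the same value $\phi(i)=j+1$. Contract their paths $J_i$, without the last vertices, into $x_j$. The resulting vertex has $k$ neighbors on the path $x_{j+1},\dots,x_N$, which gives an $F_k$ minor.

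Suppose next that there are $i_1>\dots>i_{2k+1}$ with $i_{m+1}=\phi(i_m)$. For $1\le m\le 2k$, let $S_m$ be the path $x_{i_{m+1}},\dots,x_{i_m-1}$. These paths are disjoint, and consecutive ones are adjacent. For $1<m<2k$, the path $J_{i_m}$ leads from the last vertex of $S_{m+1}$ to the first vertex of $S_{m-1}$.

No two of these paths $J_{i_m}$ and $J_{i_l}$, with $m<l$, share an inner vertex. Otherwise, a directed path with at least two edges would lead from $x_{i_{m+1}-1}$ to $x_{i_l}$. Acyclicity would force $l=m+1$, and then $x_0,\dots,x_N$ would not be longest.

Hence the $S_m$ with odd $m$ lie on one path, and those with even $m$ lie on another path disjoint from it. Contracting the second path gives an $F_k$ minor.

So the tree has at most $2k$ levels, and each node has fewer than $k$ children. Therefore $N+1\le k^{2k}$. □

The next lemma uses the cyclic rules of Sagiv and Walecka [14]; see also [11].

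LEMMA 4. *If $\mathcal C$ contains all fans, then $L(\mathcal C)$ is not finitely axiomatizable.*

PROOF. For $n\ge3$, let $\Sigma$ consist of the statements $\sigma_i=(x_{i+1}\parallel_{x_i}y)$, with indices modulo $n$, and let $\tau=(x_{n-1}\parallel_{x_0}y)$. Put $w_0=v^-$. For $0\le i<n$, give gate $w_{i+1}$ parents $(v^+,w_i)$ and statement $\sigma_i$. With output $w_n$, this is a certificate $\Gamma$ for $\tau$ with $\Gamma^-=F_n$. So $\wedge\Sigma\to\tau$ is in $L(\mathcal C)$.

Let $X$ consist of $\Sigma$, the symmetric forms of its members, and all statements with an empty side. Then $\tau\notin X$. It suffices to show that $X$ is closed under valid rules with fewer than $n$ premises. By cyclic symmetry, we only need to consider a consequence $\rho$ of $\sigma_0,\dots,\sigma_{n-2}$ with nonempty sides.

All secrets of $\rho$ occur in a single $\sigma_i$ with $i\le n-2$. Otherwise, the protocol of all $0/1$ assignments with an even sum over the secrets of $\rho$ would be a counterexample.

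Now consider two-run protocols in which the runs differ exactly on a set $Z$. Each of the following choices satisfies $\sigma_0,\dots,\sigma_{n-2}$.

- The choice $Z=\{x_0,\dots,x_{n-1},y\}$ shows that the condition of $\rho$ is nonempty.
- The choice $Z=\{x_0,\dots,x_{n-1}\}$ refutes $x_i\parallel_y x_{i+1}$.
- The choice $Z=\{x_0,\dots,x_i,y\}$ refutes $x_i\parallel_{x_{i+1}}y$.

So $\rho$ is $\sigma_i$ up to symmetry. □

PROOF OF THEOREM 2. One direction is Lemma 4. For the other, let $\mathcal C$ omit $F_k$, where $k\ge2$. In a diagram from $\mathcal C$ that renders a tuple, keep only $w_1$, $w_2$, their ancestors, and the sources. By Lemma 1, this is again a diagram that renders the tuple. Its graph is in $\mathcal C$, and its axiom implies the original one. Since every gate has two parents, Lemma 3 bounds its size in terms of $k$. □

## 6. DECIDABILITY

THEOREM 3. *For a minor-closed class $\mathcal C$, the logic $L(\mathcal C)$ is decidable if and only if $\mathcal C$ omits some planar graph. Moreover, no decidable set of formulas both contains the logic of planar diagrams and is true in all finite protocols.*

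### 6.1 Bounded Treewidth

LEMMA 5. *If a minor-closed class $\mathcal C$ omits a planar graph, then $L(\mathcal C)$ is decidable.*

PROOF. By the theorems of Robertson and Seymour, $\mathcal C$ has bounded treewidth [12] and is defined by finitely many excluded minors [13]. By Courcelle's theorem [1], it is decidable whether a monadic second-order sentence has a finite model of treewidth at most a given number.

Let $S$ be the set of secrets of a formula $\varphi$. Erasing all secrets outside $S$ turns axioms into axioms and does not change the graph of any diagram. So $\varphi\in L(\mathcal C)$ if and only if $\varphi$ follows from the axioms over $S$. There are finitely many tuples $t$ and sets $\Sigma$ of statements over $S$. For each pair, it suffices to decide whether some diagram $\Delta$ from $\mathcal C$ with $[\Delta]\subseteq\Sigma$ renders $t$.

Represent a diagram by its sources, its two parent relations, and a unary predicate for each statement. By Lemma 1, the requirement on the parents of a gate can be checked among the ancestors of that gate. Hence the order of the vertices can be replaced by the requirement of acyclicity. Acyclicity, ancestry, the relations $\sim_s$, and the absence of a fixed minor are all expressible in monadic second-order logic. So Courcelle's theorem applies. □

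### 6.2 Encoding the Word Problem

Gurevich and Lewis [2] proved that no decidable set contains all implications between word equations that hold in every semigroup and none of those that fail in a finite semigroup.

By naming subwords and adjoining an identity, we may assume that an instance has the following form. There is a finite set of generators, including $e$, $a$, and $b$. The assumptions form a finite set $E$ of equations $gh=f$ between generators, including $eg=g$ and $ge=g$ for all $g$. The conclusion is $a=b$. In the negative instances, $E$ holds and $a\ne b$ in a finite monoid in which $e$ is the identity.

We represent a generator $g$ by the linear relation $x_j=x_ig$. This idea comes from von Neumann frames and is used in [7, 5]. To obtain planarity, we split the quantity $x_j-x_ig$ into two additive shares, in the spirit of the exclusive-or crossover for Boolean circuits [9].

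A *mark* is a triple $m=(i,g,j)$, where $g$ is a generator and $i\ne j$ belong to $\{1,2,3,4\}$. The secrets are $s,x_1,\dots,x_4$ and two secrets $c_m,d_m$ for each mark. Let $\mathbf x,\mathbf c,\mathbf d$ be the sets of all $x_i$, all $c_m$, and all $d_m$. Write $[m]=\{c_m,d_m\}$.

The set $\Sigma_E$ consists of the statements below. In (2), $m$ is any mark. In (3)–(5), $m=(i,g,j)$, $n=(j,h,k)$, and $o=(i,f,k)$, where $i,j,k$ are distinct and $gh=f$ is in $E$.

$$\mathbf c\parallel_\varnothing\mathbf d \tag{1}$$

$$\mathbf x,d_m\parallel_{c_m}\mathbf c\setminus\{c_m\}\qquad\text{and}\qquad \mathbf x,c_m\parallel_{d_m}\mathbf d\setminus\{d_m\} \tag{2}$$

$$x_i,[m]\parallel_{x_j}x_k,[n] \tag{3}$$

$$x_i,x_k\parallel_{[m],[n]}[o] \tag{4}$$

$$x_i,x_k\parallel_{[o]}[m],[n] \tag{5}$$

$$x_1,x_2\parallel_s[1,a,2] \tag{6}$$

$$s\parallel_{x_1,x_2}[1,b,2] \tag{7}$$

Let $\tau_E$ be $x_1,x_2\parallel_s[1,b,2]$.

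LEMMA 6. *If $E$ holds and $a\ne b$ in a finite monoid $M$, then some finite protocol satisfies $\Sigma_E$ but not $\tau_E$.*

PROOF. Let $V$ be the monoid algebra $\mathbb F_2[M]$. For $p\in V^4$ and $m=(i,g,j)$, put $\ell_m(p)=p_j-p_ig$. Each pair $(p,q)\in V^4\times V^4$ defines a run by

$$c_m=\ell_m(p),\qquad d_m=\ell_m(q),\qquad x_i=q_i-p_i,\qquad s=x_2-x_1a.$$

Runs can be added and subtracted. So $A\parallel_C B$ holds if every run that vanishes on $C$ agrees on $A,C$ with a run that vanishes on $B$. Note that $\ell_o=\ell_n+\ell_mh$ in (3)–(5). Given $(p,q)$ that vanishes on the condition, take the following run.

- For (1), take $(p,0)$.
- For (2), take $(0,q-p)$ and $(p-q,0)$ respectively.
- For (3), where $p_j=q_j$, change both $p_k$ and $q_k$ to $p_jh$.
- For (4), take $(p,q)$.
- For (5), change $p_j$ to $p_ig$ and $q_j$ to $q_ig$.
- For (6), take $(0,q-p)$.
- For (7), take $(0,0)$.

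The run with $p=0$ and $q=(1,a,0,0)$ has $s=0$. If $\tau_E$ held, some run would have $x_1=1$, $x_2=a$, and $c_m=d_m=0$ for $m=(1,b,2)$. Then $0=d_m-c_m=x_2-x_1b=a-b$, a contradiction. □

### 6.3 Planar Certificates

We build a labeled circuit over $\{s\}$ while maintaining a list of its vertices, initially $v^+,v^-$. Two moves are allowed. We may remove an entry from the list, or we may create a gate whose parents are two consecutive entries and insert it between them.

Every graph built this way is planar. Indeed, keep a straight-line drawing in which the entries appear from left to right and the open vertical half-line above each entry meets nothing. A new gate can be placed midway between two consecutive half-lines, high enough to see both parents.

LEMMA 7. *If $E$ implies $a=b$ in all semigroups, then $\tau_E$ has a proper certificate $\Gamma$ from $\Sigma_E$ whose output is its last gate and for which $\Gamma^-$ is planar.*

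PROOF. Say that a vertex $u$ *carries* a set $S$ if $u\sim_S v^-$. A *hub* is a vertex that carries $\mathbf c,\mathbf d$. An *indexed word* is a sequence $i_0\,g_1\,i_1\cdots g_n\,i_n$ in which $i_0=1$, $i_n=2$, and each $(i_{t-1},g_t,i_t)$ is a mark.

The list *represents* this word if it consists of vertices $u_1,\dots,u_n$, in this order, and one additional hub in any position, such that

- $u_t$ carries $[i_{t-1},g_t,i_t]$ for $1\le t\le n$, and
- $u_t\sim_{x_{i_t}}u_{t+1}$ for $0\le t\le n$, where $u_0=u_{n+1}=v^+$.

First apply (6) to $(v^+,v^-)$ and remove $v^+$ from the list. The list now represents $1\,a\,2$, with hub $v^-$. We describe three operations on representing lists.

*Moving the hub.* Let the hub $O$ be followed by an entry $u$ with mark $m$. Apply the first statement of (2) to $(u,O)$, and remove $u$. The new gate $w$ carries $\mathbf c$ and satisfies $w\sim_{\mathbf x,[m]}u$. Apply the second statement of (2) to $(w,O)$. The new gate $u'$ carries $\mathbf d$ and satisfies $u'\sim_{\mathbf x,[m]}u$. Apply (1) to $(w,u')$ to obtain a hub $O'$. This part of the list now reads $O,u',O',w$. Remove $O$ and $w$. The hub has moved one place to the right. Moving it to the left is symmetric.

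*Contraction.* Let $i,j,k$ be distinct and let $gh=f$ be in $E$. To replace $i\,g\,j\,h\,k$ by $i\,f\,k$, move the hub $O$ directly to the left of the two corresponding entries. Apply (3) to these entries to obtain $w$, and remove them. Then apply (4) to $(w,O)$ and remove $w$.

*Expansion.* For the reverse replacement, move $O$ directly to the left of the entry $u$ for $i\,f\,k$. Apply (5) to $(u,O)$ and remove $u$. The new gate $w$ carries $[m]$ and $[n]$. Apply the first statement of (2), for the mark $m$, to $(w,O)$. This inserts a gate $w'\sim_{\mathbf x,[m]}w$ to the left of $w$. The entries $w',w$ are as required.

An expansion is always possible for a suitable choice of $j$. A contraction requires $i\ne k$, which can be arranged as follows. In any fragment $i\,g\,j\,h\,k$, choose $l\notin\{i,j,k\}$. The steps

$$i\,g\,j\,h\,k\ \to\ i\,g\,l\,e\,j\,h\,k\ \to\ i\,g\,l\,h\,k$$

change the middle index. So any inner index of a word can be changed. If $i=k$ in a fragment to be contracted, one of these two positions is inner, because the word starts with $1$ and ends with $2$. We change that index first.

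By assumption, the word $a$ can be rewritten into the word $b$ by the equations of $E$. Hence we reach a list that represents $1\,b\,2$. Its entry $u_1$ carries $[1,b,2]$ and satisfies $u_1\sim_{x_1,x_2}v^+$. Add an output with parents $(v^+,u_1)$ and statement (7). The result is a certificate for $\tau_E$, and everything except its output was built by the two moves. □

### 6.4 Decidability: final steps

Let $T$ contain the logic of planar diagrams and be true in all finite protocols. By Lemmas 7 and 2, the rule $\wedge\Sigma_E\to\tau_E$ is in $T$ for every positive instance. By Lemma 6, it is outside $T$ for every negative instance. So $T$ is undecidable. By soundness, this applies to $T=L(\mathcal C)$ whenever $\mathcal C$ contains all planar graphs. Together with Lemma 5, this proves Theorem 3. □

## 7. INCOMPLETENESS

THEOREM 4. *If some graph is a minor of no member of $\mathcal C$, then $L(\mathcal C)$ is incomplete. For every $k$, it remains incomplete after all valid rules with at most $k$ premises are added.*

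We first construct a rule whose certificates must all contain a prescribed circuit. This alone is not enough, because a derivation may combine many diagrams through intermediate statements. We then choose the circuit so that it cannot be assembled from smaller pieces.

### 7.1 Bypasses

DEFINITION 7. *To bypass a gate is to delete one of its incoming edges and contract the other. The chosen parent inherits the children of the gate, and becomes the output if the gate was the output. A circuit $\Gamma$ contains a circuit $H$ if bypasses turn $\Gamma$ into a circuit isomorphic to $H$ as a directed graph with an output. Otherwise, $\Gamma$ is $H$-free.*

Labels are ignored here, and the isomorphism may exchange the sources. The result of several bypasses depends on the chosen edges but not on the order.

LEMMA 8. *If $d\ne d'$ are vertices of a proper circuit, then there are disjoint directed paths to $d$ and $d'$ from the two sources, in some order.*

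PROOF. Place tokens on $d$ and $d'$. Until both are on sources, move the later token to a parent not occupied by the other token. Every vacated vertex is later than both tokens, so no vertex is visited twice. □

Call a circuit *trim* if it is proper, has at least two gates, and has a directed path from every vertex to its output.

### 7.2 A Rule That Forces a Circuit

Fix a trim circuit $H$ with sources $\alpha,\beta$ and output $z$. Form a circuit $G$ by adding new sources $s^+,s^-$ and turning $\alpha$ and $\beta$ into gates, with parents $(s^+,s^-)$ and $(\alpha,s^+)$ respectively. The edge from $\alpha$ to $\beta$ replaces the old base edge. For bookkeeping, attach to $z$ an outgoing edge $e_0$ with no head.

A *route* is a directed path in $G$ that starts at a source and ends with $e_0$. A *digon* is the union of two different directed paths, its *sides*, that share their first and last vertices and no others. We take the routes and digons themselves as secrets.

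For a gate $w$ of $G$ with incoming edges $f_1,f_2$, let $\sigma_w$ be $A\parallel_C B$, where $A$, $B$, and $C$ consist of the secrets that contain only $f_1$, only $f_2$, and both. Thus a secret occurs in $\sigma_w$ exactly when it enters $w$. Let $\Sigma_H$ be the set of all $\sigma_w$. Let $\tau_H$ be $P\parallel_\varnothing R$, where $P$ and $R$ are the sets of routes from $s^+$ and from $s^-$.

With these statements, each edge of $G$ is labeled with the secrets that contain it. The condition of $\sigma_w$ consists of the digons ending at $w$, and each of them connects the parents of $w$. Hence $G$ is a certificate for $\tau_H$. By Lemma 2 and soundness, $\wedge\Sigma_H\to\tau_H$ is valid.

LEMMA 9. *Every certificate $\Gamma$ for $\tau_H$ from $\Sigma_H$ contains $H$.*

PROOF. Bypassing a gate with two equal parents preserves all relations $\sim_s$. So we may assume that $\Gamma$ is proper. We sweep $\Gamma$ from its last vertex to its first and recover $G$ from the output downward.

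Let $U$ be a set of gates of $G$ that omits $\alpha$ and is closed under taking children. An edge is *open* if its head is in $U$ and its tail is not. The edge $e_0$ is open if $U=\varnothing$. A directed path has at most one open edge, and a route has exactly one.

Let $h$ map the open edges to the first $t$ vertices of $\Gamma$. Define $\Gamma(t,U,h)$ to consist of these $t$ vertices and the gates of $U$. The latter are wired as in $G$, except that each open edge $e$ starts at $h(e)$. The output is $z$, or $h(e_0)$ if $U=\varnothing$. Call $(t,U,h)$ a *state* if the following hold, with $\sim$ computed in $\Gamma$.

- (a) If a route $\pi$ from $s^\pm$ contains an open edge $e$, then $h(e)\sim_\pi v^\pm$.
- (b) If a digon $\delta$ contains open edges $e,e'$, then $h(e)\sim_\delta h(e')$.
- (c) $\Gamma$ contains $\Gamma(t,U,h)$.

We start with all vertices of $\Gamma$, with $U=\varnothing$, and with $h(e_0)$ the output of $\Gamma$.

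No state has $t=2$. Indeed, a path from $\alpha$ that ends with $e_0$ has an open edge $e$, and $e$ lies on routes from both sources. The base edge of $\Gamma$ has the empty label. By (a) and Lemma 1, $h(e)$ is not a source.

It therefore suffices to show that, given a state, either there is a state with $t-1$ in place of $t$, or $\Gamma$ contains $H$.

Let $d$ be the $t$-th vertex of $\Gamma$, with parents $(d_1,d_2)$ and statement $\sigma_w$. Let $f_1,f_2$ be the edges entering $w$ in $G$. Then $d\sim_s d_i$ for every secret $s$ that contains $f_i$. Put $S=h^{-1}(d)$. If $S$ is empty, bypass $d$ and keep $U$ and $h$. Assume from now on that $S$ is nonempty.

Call a secret *needed* if it is a route through an edge of $S$, or a digon that contains both an edge of $S$ and an open edge outside $S$. By (a), (b), and Lemma 1,

$$\text{every needed secret enters } w. \tag{8}$$

If the tail of $e\in S$ is not $w$, then we can walk backward from it to a source while avoiding $w$. So (8) gives

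$$\text{if } e\in S \text{ does not leave } w, \text{ every continuation of } e \text{ to the output passes through } w. \tag{9}$$

*Case I: $w\notin U$.* The continuations of an open edge stay in $U$. By (9), all edges of $S$ leave $w$.

We claim that $S$ contains every edge leaving $w$. Suppose that $e\in S$ and $e'\notin S$ both leave $w$. Continue them toward $z$ until they first meet. This gives a digon that starts at $w$ and ends in $U$. Its side through $e'$ has an open edge, which is either $e'$ or does not leave $w$, and so is outside $S$. The digon is needed but does not enter $w$, contrary to (8).

If $w\ne\alpha$, let $U'=U\cup\{w\}$, and let $d$ take the role of $w$. We check below that this gives a state.

If $w=\alpha$, then $U$ contains all children of $\alpha$, and hence all gates other than $\alpha$. The only open edge outside $S$ is the edge from $s^+$ to $\beta$. Its image is a vertex $d'\ne d$. In $\Gamma(t,U,h)$, bypass $\beta$ toward $d'$. The gates of $H$ are now attached to $d$ and $d'$ as they are to the sources of $H$. Bypass all gates among the first $t$ vertices, choosing the edges of the two paths from Lemma 8 for the gates on those paths. The result is $H$. By (c), $\Gamma$ contains $H$.

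*Case II: $w\in U$.* Let $E_i$ be the set of open edges that begin a directed path ending with $f_i$. This includes $f_i$ itself if it is open. By (9), $S\subseteq E_1\cup E_2$.

We claim that if $S$ meets $E_i$, then $E_i\subseteq S$. Suppose that $e\in E_i\cap S$ and $e'\in E_i\setminus S$. Then $f_i$ is not open, and both edges lead to its tail. Continue them toward that tail until they first meet. Neither edge leaves $s^-$, whose only child is $\alpha$. So we can also extend them backward toward $s^+$ until they first meet. The forward parts lie in $U$ and the backward parts lie outside $U$. We obtain a needed digon that ends before $w$, contrary to (8).

Suppose first that $S$ misses one of the two sets, say $E_2$. Then every needed secret contains $f_1$. For a route, this follows from (9). A needed digon ends at $w$ or at a descendant of $w$, by (8). So, by (9), its side through $S$ enters $w$, and it must do so along $f_1$. Hence bypassing $d$ toward $d_1$, and mapping $S$ to $d_1$, gives a state.

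Otherwise, $S=E_1\cup E_2$. Let $N$ consist of $w$ and its ancestors in $U$. The open edges entering $N$ are exactly those of $S$. Each $x\in N\setminus\{w\}$ is reachable from one of them. By (9), all paths from $x$ to $z$ pass through $w$, so all children of $x$ are in $N$.

Bypass all gates of $N$ in $\Gamma(t,U,h)$. They all collapse to $d$. Let $U'=(U\setminus N)\cup\{w\}$, and let $d$ take the role of $w$.

*The new state.* It remains to check the two situations in which we defined $U'$. In both, $U'$ omits $\alpha$ and is closed under taking children. Its open edges are $f_1$, $f_2$, and the old open edges outside $S$. Map $f_i$ to $d_i$ and keep $h$ on the other edges. Condition (c) holds by construction.

A route through $f_i$ has an old open edge. This edge is in $S$, because the route has only one new open edge. So (a) passes from $d$ to $d_i$.

A digon through $f_i$ and an old open edge $e'\notin S$ starts outside $U$ and ends in $U$. Its side through $f_i$ therefore has an old open edge, which is in $S$ for the same reason. So (b) passes from $d$ to $d_i$. Finally, a digon through both $f_1$ and $f_2$ is in the condition of $\sigma_w$, and so it connects $d_1$ and $d_2$. □

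### 7.3 Prime Circuits

DEFINITION 8. *A nonempty set $M$ of gates of a trim circuit is a module if*

1. *it has a member, the exit, such that each other member is not the output and has all its children in $M$, and*
2. *at most two vertices outside $M$ have children in $M$.*

*A trim circuit is prime if every module is a single gate or the set of all gates.*

LEMMA 10. *Let $H$ be prime. Suppose that $\tau$ has an $H$-free certificate $\Gamma$, and that the statement of each gate $g$ of $\Gamma$ has an $H$-free certificate $\Gamma_g$ from $\Sigma$. Then $\tau$ has an $H$-free certificate from $\Sigma$.*

PROOF. Replace each gate $g$, in order, by a copy of $\Gamma_g$. Identify its sources with the parents of $g$, drop its base edge, and let its output take the role of $g$. The dropped edge is replaced by the connections that already exist between the parents. The edges entering $g$ are replaced by the connections of Definition 5. So the result is a certificate for $\tau$ from $\Sigma$.

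Suppose that bypasses turn it into $H$. Perform them inside each $\Gamma_g$, obtaining a circuit $\Gamma'_g$ with set of gates $M_g$. Then $H$ is the result of substituting the circuits $\Gamma'_g$ into $\Gamma$. Since $H$ is trim, each nonempty $M_g$ contains the output of $\Gamma'_g$ and is a module of $H$.

If some $M_g$ contains all gates of $H$, then the sources of $\Gamma'_g$ correspond to the two parents of the first gate of $H$. So $\Gamma'_g$ is isomorphic to $H$, although $\Gamma_g$ is $H$-free.

Otherwise, each $\Gamma'_g$ has either no gate, or a single gate with two different parents. Then $H$ is obtained from $\Gamma$ by bypassing the gates $g$ with $M_g=\varnothing$, although $\Gamma$ is $H$-free. □

Fix $m\ge4$ and a function $f$ with $1\le f(i)\le i-2$ for $3\le i\le m$. The circuit $H_f$ has sources $x_1,x_2$. For $3\le i\le m$, it has a gate $x_i$ with parents $x_{i-1}$ and $x_{f(i)}$. For $2\le i\le m$, it has a gate $y_i$ with parents $y_{i-1}$ and $x_i$, where $y_1$ means $x_1$. Its output is $y_m$.

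LEMMA 11. *Every $H_f$ is prime. For each $t\ge2$, there are $m$ and $f$ such that $H_f^-$ has a $K_t$ minor.*

PROOF. The circuit is trim. Let $M$ be a module. If its exit is some $x_i$, then any other member would force $y_m$ into $M$, which is impossible. So $M$ is a single gate.

If the exit is $y_i$, then the gates $y_l$ in $M$ form an interval $y_j,\dots,y_i$ with $j\ge2$. If $M$ has no other gates, its outside parents are $y_{j-1},x_j,\dots,x_i$, and so $j=i$.

Otherwise, let $k$ be least with $x_k\in M$. Then $x_k,\dots,x_m$ and $y_k,\dots,y_m$ are in $M$, and $x_{k-1}$ and $x_{f(k)}$ are outside parents. If $j>2$, then $y_{j-1}$ is a third. So $j=2$. Now $x_1,\dots,x_{k-1}$ are all outside parents. Hence $k=3$, and $M$ contains all gates.

For the second claim, take $m=t^2+t+1$. Put $f(jt+l+1)=l$ for $1\le j,l\le t$, and $f(i)=1$ elsewhere. For each $j$, contract the path $x_{jt+2},\dots,x_{jt+t+1}$. Together with $x_1,\dots,x_t$, the resulting vertices span a copy of $K_{t,t}$, which has a $K_t$ minor. □

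### 7.4 Incompleteness: final steps

LEMMA 12. *Let $H$ be prime, and suppose that $H^-$ is a minor of no member of $\mathcal C$. Then $\wedge\Sigma_H\to\tau_H$ does not follow from $L(\mathcal C)$, even together with all rules that have $H$-free certificates.*

PROOF. Let $X$ be the set of statements that have $H$-free certificates from $\Sigma_H$. Certificates with one gate show that $\Sigma_H\subseteq X$. By Lemma 9, $\tau_H\notin X$. By Lemma 10, $X$ is closed under every rule that has an $H$-free certificate.

It remains to see that the axioms of $L(\mathcal C)$ have $H$-free certificates. Empty Set, Symmetry, and Monotonicity have certificates with at most one gate. For a Diagram axiom, use Lemma 2. If that certificate contained $H$, then the bypasses inside $\Delta$ would turn $\Delta$ into $H$, or into $H$ without its output. Either way, $H^-$ would be a minor of $\Delta$. □

PROOF OF THEOREM 4. Every valid rule has a certificate. This follows from the chain construction of [10] and is stated in [4, Theorem 14].

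In a rule with at most $k$ premises, group together the secrets that occupy the same position in every statement. There are at most $4^{k+1}$ groups. Keeping one secret from each group preserves validity, and a certificate for the reduced rule gives one of the same size for the original rule. Up to renaming, there are finitely many reduced rules. So there is $N$ such that all valid rules with at most $k$ premises have certificates with at most $N$ gates.

Choose $t>N+2$ such that no member of $\mathcal C$ has a $K_t$ minor. By Lemma 11, there is a prime $H$ such that $H^-$ has this minor. It has more than $N$ gates, so the certificates above are $H$-free. By Lemma 12, the valid rule $\wedge\Sigma_H\to\tau_H$ is not derivable. □

COROLLARY 1. *Let $\mathcal T_k$ be the class of graphs of treewidth at most $k$. The logics $L(\mathcal T_1),L(\mathcal T_2),\dots$ are decidable and strictly increasing.*

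PROOF. They are decidable by Theorem 3. The first two differ by Theorem 2.

Let $k\ge3$. For $f(i)=i-2$, the graph $H_f^-$ has treewidth exactly 3. Indeed, the bags $\{x_{i-1},x_i,y_{i-1},y_i\}$ and $\{x_{i-1},x_i,x_{i+1},y_i\}$, restricted to its vertices, form a path decomposition. The vertices $x_1,x_2,x_3,y_2,y_3$ give a $K_4$ minor.

Changing one value of $f$ changes the treewidth by at most one. So, by Lemma 11, there is a prime $H$ such that $H^-$ has treewidth exactly $k$. The graph $G^-$ of Section 7.2 is obtained from $H^-$ by twice attaching a triangle to an edge, and thus also has treewidth $k$. By Lemmas 2 and 12, the rule $\wedge\Sigma_H\to\tau_H$ is in $L(\mathcal T_k)$ but not in $L(\mathcal T_{k-1})$. □

## 8. BOUNDED DEGREE

A class that is not minor-closed can be quite restrictive and still give a complete system.

THEOREM 5. *Let $\mathcal D_k$ be the class of graphs of maximum degree at most $k$. Then $L(\mathcal D_k)$ is complete if and only if $k\ge5$.*

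PROOF. The first $m\ge2$ vertices of a diagram span $2m-3$ edges. If all degrees are at most four, then at most $4m-2(2m-3)=6$ edges join these vertices to later ones. Such a diagram has treewidth at most six. By Theorem 4, $L(\mathcal D_4)$ is incomplete.

For $k=5$, it suffices to derive every Diagram axiom. Take the certificate from Lemma 2. If its output is a source, the conclusion follows from Empty Set and Symmetry. Otherwise, we may assume that the output is the last gate.

Let $S$ be the set of all secrets of the axiom. The statement $S\parallel_\varnothing\varnothing$ is derivable. A gate with this statement is a *copy* of its first parent: the two are related by $\sim_S$, whatever the second parent is.

Process the vertices in order. Follow each vertex $u=u_0$, other than the output, by a sufficiently long strip of copies $u_1,\dots,u_n$. The parents of $u_1$ are $u_0$ and an auxiliary vertex. For $i\ge1$, the parents of $u_{i+1}$ are $u_i$ and $u_{i-1}$. Each vertex has at most two children in its own strip, and we allow it one more child.

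Each original gate now takes as its parents unused vertices from the strips of its old parents. The auxiliary vertex is $v^-$ for the strip of $v^+$, and an unused vertex of the strip of $v^+$ for every other strip. The result is a proper certificate in which every vertex has at most three children. Its degrees are at most five, and Lemma 2 applies. □

## 9. CONCLUSION

For relational conditional independence between disjoint sets, we determined which minor-closed classes of diagrams give a finitely axiomatizable, a decidable, or a complete logic. The three thresholds are the fans, the planar graphs, and all graphs.

Our decision procedure for bounded treewidth goes through monadic second-order logic, and we have not determined the exact complexity of these logics. We also do not know whether the logic of planar diagrams is complete for a natural semantics of its own.
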